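\documentclass[a4paper,10pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
\textbf{\Large Identifying an initiation rate from unsynchronized reads -- the resolution limit of DNA replication analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

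\begin{abstract}
A pulse-chase read shows when the loci of one DNA molecule were replicated, counted from the pulse. In an unsynchronized culture it does not record how far the cell was into replication. We ask whether such reads still determine the replication program, that is, the rate at which origins fire at each position and time. We work in the nucleation and growth model, with independent initiations at a continuous rate, random bounded fork speeds, and an unknown positive density of cell ages. Under a non-recurrence condition on the rate, the law of the reads determines the rate and the law of the speeds up to one time shift. The reads and the pulse may be arbitrarily short, and the reads may carry white noise of any level. We then find the minimax error, on a bounded time window, in all sufficiently large classes of Lipschitz rates satisfying a quantitative form of the condition. For $N$ noiseless reads of length $R$, with $R$ at most a small power of $N$, it is of order $1/\Omega$, where $\Omega\log(1+\Omega/R)=\log N$. This is $\log\log N/\log N$ for reads of fixed length and $(R\log N)^{-1/2}$ for $R\ge\log N$.
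\end{abstract}

\section{Introduction}

\paragraph{Context} In a FORK-seq experiment, cells receive a pulse of the nucleotide analogue BrdU, and its incorporation is measured along single molecules \cite{forkseq,theulot}. Lage, Pustelnik, Arbona, Audit and Gribonval \cite{lage} model such a \emph{read} as $z=\psi\circ\tau$. Here $\psi$ is the known concentration of BrdU over time and $\tau$ is the piecewise affine timing profile of the molecule. They prove that $z$ determines $\tau$ among non-negative profiles with no flat piece and with separated breakpoints, and they give a method to compute it.

The purpose of recovering profiles is to learn where and when origins fire. However, firing is random, so one profile is one sample. The program itself is described by an \emph{initiation rate} $I(x,t)$, where $t$ is the time within the cell cycle. Moreover, $\tau$ is measured from the pulse, and in a freely growing culture the pulse reaches each cell at a different, unrecorded age. Each read is thus a small piece of a random picture, displaced in time by an unknown amount. Two questions remain even if every read is inverted perfectly. Do the reads determine $I$? If so, how many reads are needed, and how long should they be?

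\paragraph{State-of-the-art} For synchronized cells and a constant fork speed, Baker et al.\ \cite{baker1} obtain $I$ by an explicit formula from the fraction of cells in which $x$ is unreplicated at time $t$. Baker and Bechhoefer \cite{baker2} give a nonparametric Bayesian version for noisy data. Both require $t$ to be observed. For unsynchronized cells, the classical approach assumes that $I$ does not depend on $x$ and uses the replicated fraction of a molecule as a substitute for its age \cite{herrick,jun}, with corrections for short fragments \cite{zhang}. Rates that depend on position have been fitted to asynchronous data within parametric families \cite{gauthier,pflug}. We know of no nonparametric identifiability theorem or minimax bound for $I(x,t)$ from unsynchronized reads.

In statistics, Bigot et al.\ \cite{bigot} estimate a Poisson intensity from randomly shifted copies. They observe all the points and know the law of the shifts, which makes the problem a deconvolution. Here that law is unknown, only a short time window is used, and a potential initiation is erased when a fork reaches its site first. The rates we find have precedents in mixtures with a \emph{known} kernel: powers of $\log\log N/\log N$ for Poisson mixtures \cite{hengartner}, and $\max\{1/n,(n\log N)^{-1/2}\}$ for mixtures of binomials with $n$ trials \cite{tian,vinayak}. From the latter works we take the idea of evaluating polynomials of a hidden variable through conditionally independent measurements. In our problem the kernel is the unknown, and the measurements are not identically distributed.

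\paragraph{Contribution and outline} Section~\ref{sec:model} sets up the model. Section~\ref{sec:inj} proves that noisy reads of any length determine the rate and the law of the fork speeds, up to a time shift, throughout any period in which the local pattern of the rate does not recur (Theorem~\ref{thm:id}). The condition holds for separable bell-shaped rates, and for almost every perturbation of a smooth positive rate that vanishes at infinite times.

Sections~\ref{sec:upper} and~\ref{sec:lower} determine the attainable accuracy. Define $\Omega_{N,R}>0$ by
\begin{equation}\label{eq:Omega}
\Omega_{N,R}\,\log\bigl(1+\Omega_{N,R}/R\bigr)=\log N,\qquad\text{so that}\qquad
\frac1{\Omega_{N,R}}\asymp
\begin{cases}
\dfrac{\log(2\log N/R)}{\log N}, & R\le\log N,\\[3mm]
\dfrac1{\sqrt{R\log N}}, & R\ge\log N.
\end{cases}
\end{equation}
For Lipschitz rates under a quantitative form of the condition, $N$ noiseless reads of length $R\le N^a$ give a uniform error $O(1/\Omega_{N,R})$ on a bounded time window (Theorem~\ref{thm:upper}). Here $a>0$ is a small constant, and the laws of the ages and speeds are unknown. If the class of rates is large enough, no estimator does better, even when it is given these laws and the exact profiles (Theorem~\ref{thm:lower}).

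\section{Population model}\label{sec:model}

\paragraph{Model:} Positions are real numbers. Fork speeds lie in $[v_0,1]$, where $v_0>0$ is fixed and a known upper bound on the speed is taken as the unit. A \emph{program} is a triple $\bP=(I,\nu,\rho)$. In each cell, the potential initiations form a Poisson process on $\R^2$ with intensity $I(x,t)$. A point $(x,t)$ carries an independent pair of speeds with law $\nu_{(x,t)}$ on $[v_0,1]^2$. If $x$ is still unreplicated at time $t$, the point fires and emits a leftward and a rightward fork with these speeds. Forks stop when they meet. Let $T(x)$ be the time at which $x$ is replicated.

The pulse starts at the \emph{age} $S$, which is independent of the Poisson process and has density $\rho$. For $x\in[0,R]$, the timing profile, the read and the noisy read are
\[
\tau(x)=T(x)-S,\qquad z(x)=\psi(\tau(x)),\qquad dZ(x)=z(x)\,dx+\sigma\,dW(x),
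\]
where $W$ is an independent Brownian motion and $\sigma\ge0$. Different reads come from independent cells. We write $t_-=\max(-t,0)$ and assume the following throughout. The first assumption is the shape condition of \cite{lage}.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\textbf{A.1}: $\psi$ is known, continuous and zero on $(-\infty,0]$. Its restrictions to $[0,\tau_0]$ and $[\tau_0,\infty)$ are injective. One is concave, the other is convex, and at least one is strictly so.

\smallskip
\textbf{A.2}: $I$ is continuous, has infinite integral over $\R^2$, and $0\le I(x,t)\le M(1+t_-)^{-3}$ for some $M$. The map $(x,t)\mapsto\nu_{(x,t)}$ is weakly continuous, and $\rho>0$ on $\R$.
\end{tcolorbox}

The state of $x$ at time $t$ depends only on the marked points in the \emph{past cone} $\{(y,u):u\le t-|y-x|\}$. This cone has mass at most $CM(1+t^2)$, so the process is well defined. Almost surely, $\tau$ is continuous and has finitely many affine pieces on $[0,R]$, with slopes of modulus at least $1$.

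\paragraph{Inverse problem:} Translating $I$, $\nu$ and $\rho$ by the same amount of time does not change the law of the reads. We therefore seek the program up to one such shift. For $p=(x,t)$ and $s\in\R$ we write $p+s=(x,t+s)$. Objects attached to a second program $\wt\bP$ carry a tilde.

\paragraph{Units and stations:} Rescaling space and time by the same factor leaves speeds unchanged. Whatever the physical length of the reads and of the pulse, we may thus choose the unit so that
\[
R\ge30,\qquad\tau_0\ge6.
\]
Set $K=\lfloor R/30\rfloor$ and $\cB=[1,R-1]\times[1,5]$. In $\cB$, time is counted from the pulse. For $0\le\ell<3K$, \emph{station} $\ell$ consists of the three points $p_{\ell,i}=(10\ell+2i,\,i+1)$, $i=1,2,3$. Its \emph{pattern} at age $s$ is
\[
\bc_\ell(s)=\bigl(I(p_{\ell,1}+s),\,I(p_{\ell,2}+s),\,I(p_{\ell,3}+s)\bigr)\in\R^3 .
\]
We use the maximum norm for vectors. Two points $(x,t)$ and $(x',t')$ of $\cB$ are \emph{separated} if $|x-x'|\ge|t-t'|+1$. This holds whenever $|x-x'|\ge5$, and it holds for any two distinct station points.

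\section{Injectivity of the map from programs to reads}\label{sec:inj}

We first extract from one read many measurements of $I$ that are independent given the age. Their joint moments determine the curve traced by the pattern of a station. This curve then serves as a clock.

\subsection{Independent measurements within a read}

By a \emph{statistic} we mean a measurable function of $z$. The first lemma is the curvature argument of \cite{lage}, for continuous positions.

\begin{lemma}[The pulse phase is observable]\label{lem:pulse}
The part of the graph of $\tau$ in $[0,R]\times(0,\tau_0)$, and the sets $\{\tau\le0\}$ and $\{\tau\ge\tau_0\}$, are determined by $z$. The law of $Z$ determines the law of $z$.
\end{lemma}
\begin{proof}
All but finitely many positions have a neighborhood on which $\tau$ is affine, non-constant, and takes values in one of $(-\infty,0)$, $(0,\tau_0)$, $(\tau_0,\infty)$. In the first case $z$ is constant there. In the other two cases it is injective, and its concavity or convexity distinguishes them by \textbf{A.1}. In the second case we recover $\tau$ by inverting $\psi|_{[0,\tau_0]}$. Continuity settles the remaining positions. These alternatives can be tested at rational points, so the reconstruction is measurable.

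The quadratic variation of $Z$ gives $\sigma$. For $f\in L^2[0,R]$ we have $\E e^{i\int f\,dZ}=e^{-\sigma^2\|f\|_2^2/2}\,\E e^{i\int fz}$, which gives the law of $z$.
\end{proof}

\begin{definition}[Bases and teeth]
The \emph{base} of $p=(x,t)\in\cB$ is the segment $[x-\frac14,x+\frac14]\times\{t\}$. We set $U_p=1$, and call $p$ \emph{open}, if $\tau>t$ on $[x-\frac14,x+\frac14]$. Otherwise $U_p=0$. A station is open if its three points are. A \emph{tooth} at $p$, of size $\eta$, is a triangle
\[
\triangle=\{(y,u):t<u\le t+\eta-|y-y_0|\},\qquad [y_0-\eta,y_0+\eta]\subset[x-\tfrac14,x+\tfrac14].
\]
We set $X_\triangle=\eta^{-2}$ if $\triangle+S$ contains a potential initiation, and $X_\triangle=0$ otherwise.
\end{definition}

A tooth has area $\eta^2$. If $\bar I_\triangle(s)$ denotes the average of $I$ over $\triangle+s$, then
\begin{equation}\label{eq:u}
u_\triangle(s):=\E[X_\triangle\mid S=s]=\eta^{-2}\bigl(1-e^{-\eta^2\bar I_\triangle(s)}\bigr)=\bar I_\triangle(s)+O(M^2\eta^2).
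\end{equation}
In particular $0\le u_\triangle\le M$, and $u_\triangle$ is an increasing function of $\bar I_\triangle$ with slope in $[e^{-M\eta^2},1]$.

The next lemma is Kolmogorov's past cone argument. For constant speed it corresponds to the product formula for initiation densities in \cite[Eq.~(15)]{baker2}.

\begin{lemma}[Independence of teeth]\label{lem:teeth}
Consider finitely many pairwise separated points of $\cB$, and disjoint teeth at these points.
\begin{enumerate}
\item[(i)] If $\triangle$ is a tooth at $p$, then $U_p$ and $U_pX_\triangle$ are statistics. When $U_pX_\triangle\ne0$, the read also determines the speeds of the earliest point in $\triangle+S$.
\item[(ii)] Given $S$, the marked points in the different sets $\triangle+S$ are independent of each other and of the family $(U_p)$.
\item[(iii)] Given $S=s$, any four of the points are all open with probability at least $e^{-CM(1+s^2)}$, where $C$ is absolute.
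\end{enumerate}
\end{lemma}
\begin{proof}
Count time from the pulse. Suppose that $p=(x,t)$ is open. If $\triangle$ contains a potential initiation $(y,u)$, then $t<\tau(y)\le u$, so the graph of $\tau$ meets $\triangle$. Conversely, start from a point of the graph in $\triangle$ and follow its fork backwards. The fork has speed at most $1$, so it cannot leave through the slanted sides. It cannot reach the base, since $p$ is open. Its origin therefore lies in $\triangle$. Thus $X_\triangle\ne0$ exactly when the graph meets $\triangle$. In that case the lowest point of the graph in $\triangle$ is the earliest potential initiation, and the two slopes of $\tau$ there give its speeds. All bases and teeth lie in $[0,R]\times(0,6)$, so Lemma~\ref{lem:pulse} gives (i).

The variable $U_p$ depends only on the marked points in the past cones of its base. These cones miss the teeth at $p$. Above the base of a separated point $(x',t')$, they reach at most the time $t-|x-x'|+\frac12<t'$, so they miss the teeth there too. This proves (ii). For (iii), a point $(x,t)$ is open as soon as the past cone of $(x,t+\frac14)$ is empty.
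\end{proof}

\subsection{Injectivity up to a time shift}

\begin{definition}[Recognizable age]
An age $s$ is \emph{recognizable} for $\bP$ if, for each $\ell\in\{0,2\}$ and each real sequence $(s_n)$, the convergence $\bc_\ell(s_n)\to\bc_\ell(s)$ implies $s_n\to s$.
\end{definition}

\begin{theorem}[Identifiability]\label{thm:id}
Assume \textup{\textbf{A.1}}. Let $\bP$ and $\wt\bP$ satisfy \textup{\textbf{A.2}} and give the same law to the noisy read. Let $J$ be an interval of positive length whose elements are recognizable for $\bP$. Then there is $\theta\in\R$ such that, for all $p\in[1,R-1]\times(J+[1,5])$,
\[
\wt I(p+\theta)=I(p),\qquad\text{and}\qquad\wt\nu_{p+\theta}=\nu_p\ \text{ if }I(p)>0 .
\]
\end{theorem}

Note that no recognizability is required of $\wt\bP$.

\begin{proof}
Let $\ell\in\{0,2\}$, let $p\in\cB$ be separated from the points of station $\ell$, and let $\varphi:[v_0,1]^2\to[0,1]$ be continuous. Write $I_\varphi(p)=I(p)\int\varphi\,d\nu_p$. Let $w(s)>0$ be the probability, given $S=s$, that the station and $p$ are open. Define
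\begin{equation}\label{eq:mu}
\Gamma(s)=\bigl(\bc_\ell(s),\,I_\varphi(p+s)\bigr)\in\R^4,\qquad \mu=\text{the image of }w(s)\rho(s)\,ds\text{ under }\Gamma .
\end{equation}

We first show that $\mu=\wt\mu$. Place $n_1,\dots,n_4$ disjoint teeth at the four points. Multiply their variables $X_\triangle$, the four variables $U$ and, for each tooth at $p$, the value of $\varphi$ at the speeds of its earliest point. By Lemma~\ref{lem:teeth}, this product is a statistic. As the teeth shrink to their points, its expectation tends to $\int\prod_i\Gamma_i(s)^{n_i}w(s)\rho(s)\,ds$, by bounded convergence. By Lemma~\ref{lem:pulse}, $\mu$ and $\wt\mu$ have the same moments. They have bounded support, so they are equal.

Since $\wt w\wt\rho>0$ and $\wt\Gamma$ is continuous, every point $\wt\Gamma(\tilde s)$ lies in the support of $\wt\mu=\mu$. It is therefore a limit of points $\Gamma(s_n)$. If $\wt\bc_\ell(\tilde s)=\bc_\ell(s)$ with $s\in J$, recognizability forces $s_n\to s$. Hence
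\begin{equation}\label{eq:transfer}
s\in J,\quad\wt\bc_\ell(\tilde s)=\bc_\ell(s)\quad\Longrightarrow\quad\wt I_\varphi(p+\tilde s)=I_\varphi(p+s).
\end{equation}

Suppose that the left side holds for $\ell=0$. Then the right side holds for all $\varphi$ and all $p\in\cB$ with $x\ge11$. Taking $\varphi=1$ at the points of station $2$, we see that the left side also holds for $\ell=2$, which covers $x\le17$. So the right side holds on all of $\cB$. For $|b|\le1$ the points $p_{0,i}+b$ lie in $\cB$, and thus $\wt\bc_0(\tilde s+b)=\bc_0(s+b)$. Repeating the argument, we move through $J$ with the fixed shift $\theta=\tilde s-s$.

It remains to find a first pair $(s,\tilde s)$. For $\ell=0$, the set $\bc_0(J)\times\R$ has positive measure for $\mu$, hence for $\wt\mu$. So $\wt\bc_0(\tilde s)\in\bc_0(J)$ for some $\tilde s$.
\end{proof}

\begin{cor}[The whole program]
Suppose that two programs give the same law to the noisy read on each window $[20j,20j+R]$, $j\in\Z$, and that every age is recognizable for the first program in each window. Then $I$, $\nu$ on $\{I>0\}$, and the law of $S$ coincide up to one common time shift.
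\end{cor}
\begin{proof}
Theorem~\ref{thm:id} gives a shift for each window. Consecutive windows share a station whose pattern is injective, so all shifts are equal, and we may take them to be zero. Then $\wt w=w$. As $\Gamma=\wt\Gamma$ is injective, $\mu=\wt\mu$ gives $\rho=\wt\rho$ almost everywhere.
\end{proof}

\subsection{Recognizability and the DNA replication context}

For error bounds we need a quantitative form of recognizability. Fix $M\ge1$ and a continuous function $\kappa:\R\to(0,1]$, which may decay arbitrarily fast. Let $\cC=\cC(M,\kappa,R)$ be the set of programs that satisfy \textbf{A.2} with this $M$ and, for every age $s$ and every station $\ell$, the following conditions.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\textbf{C.1}: $I$ is $M$-Lipschitz in each variable, and $\kappa(s)\le\rho(s)\le M/(1+s^2)$.

\smallskip
\textbf{C.2}: $\|\bc_\ell(s')-\bc_\ell(s)\|\ge\kappa(s)\min(|s'-s|,1)$ for all $s'\in\R$.

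\smallskip
\textbf{C.3}: For at least two indices $i\in\{1,2,3\}$, either $\partial_tI\ge\kappa(s)$ a.e.\ or $\partial_tI\le-\kappa(s)$ a.e.\ on the square with center $p_{\ell,i}+s$ and half-side $\kappa(s)$.
\end{tcolorbox}

Condition \textbf{C.2} makes every age recognizable. Measured initiation rates rise and then fall during replication \cite{arbona}. The next proposition shows that the conditions allow this shape, and that they are generic. Its second part uses a dimension count familiar from delay embeddings \cite{sauer}.

\begin{prop}[Admissible rates]
Let $I$ be positive and tend to $0$ as $|t|\to\infty$ for each $x$.
\begin{enumerate}
\item[(i)] Suppose that $I(x,t)=f(x)h(t)$, where $\inf f>0$, $h$ is $C^1$, and $h'$ vanishes at one point only. Then \textup{\textbf{C.2}} and \textup{\textbf{C.3}} hold for some $\kappa$ independent of $R$.
\item[(ii)] Suppose that $I$ is $C^2$, and fix $R$. For Lebesgue almost every polynomial $P$ of degree at most $5$, the rate $I(x,t)\exp(e^{-x^2-t^2}P(x,t))$ satisfies \textup{\textbf{C.2}} and \textup{\textbf{C.3}} for some $\kappa$.
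\end{enumerate}
\end{prop}
\begin{proof}
Each pattern is $C^1$, nonzero, and tends to $0$ at infinity. By compactness on bounded sets of ages, it suffices to show that it is injective and that no two coordinates of its derivative vanish together.

In (i) the second property is clear. If $s<s'$ have the same pattern, the mode of $h$ lies between $s+3$ and $s'+2$. Then $h(s+2)<h(s+3)=h(s'+3)<h(s'+2)$, a contradiction. The resulting $\kappa$ depends only on $h$ and $\inf f$.

In (ii), take logarithms. For fixed $s\ne s'$, equality of the patterns is a system of three affine equations in $P$. They are independent, because $P$ can take any values at six distinct points. They depend in a $C^1$ way on the two parameters $s,s'$, so the union of their solution sets is a null set. Likewise, the vanishing of two coordinates of the derivative is a system of two independent affine equations, which depend in a $C^1$ way on one parameter.
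\end{proof}

\section{Estimation from finitely many reads}\label{sec:upper}

We measure the error uniformly on a bounded time window, after the best bounded shift:
\[
d_H(\widehat I,I)=\min_{|\theta|\le H}\ \sup\bigl\{|\widehat I(x,t)-I(x,t+\theta)|:\ 1\le x\le R-1,\ |t|\le2H\bigr\}.
\]

\begin{theorem}[Attainable accuracy]\label{thm:upper}
Assume \textup{\textbf{A.1}}. There is $H_0=H_0(M,\kappa)$ such that for each $H\ge H_0$ the following holds, with $a,C,N_0>0$ depending only on $M,\kappa,H$. If $N\ge N_0$ and $30\le R\le N^a$, there is an estimator $\widehat I$ based on $N$ noiseless reads such that
\[
\sup_{\bP\in\cC(M,\kappa,R)}\PP\bigl(d_H(\widehat I,I)>C/\Omega_{N,R}\bigr)\le1/N .
\]
\end{theorem}

We construct a finite family of statistics whose expectations determine $I$ to the required accuracy. No constant below depends on $R$ or on the programs in $\cC$.

\subsection{Coarse alignment}

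Let $j\ge1$ be an integer. Take station $0$ or $2$, and a point $p\in\cB\cap j^{-1}\Z^2$ separated from it. Cover each of the four bases by $j$ teeth of size $1/(4j)$. Multiply the four variables $U$ by the variables $X_\triangle$ of any subset of these teeth. Let $\mathcal M_j$ be the family of all such statistics. It has at most $C_jR$ members, each bounded by $C_j$.

\begin{lemma}[Coarse alignment]\label{lem:coarse}
There is $H_0=H_0(M,\kappa)$ with the following property. For all $H',\varepsilon>0$ there is $j=j(M,\kappa,H',\varepsilon)$ such that, if $\bP,\wt\bP\in\cC$ and $|\E F-\wt\E F|\le1/j$ for all $F\in\mathcal M_j$, then for some $|\theta|\le H_0-1$,
\[
|I(p)-\wt I(p+\theta)|\le\varepsilon\qquad\text{for all }p\in[1,R-1]\times[-H',H'].
\]
\end{lemma}
\begin{proof}
We follow the proof of Theorem~\ref{thm:id} with $\varphi=1$. The symbol $o(1)$ refers to $j\to\infty$, uniformly in $R$, in the programs and in the grid point $p$. By \eqref{eq:u} and \textbf{C.1}, each fixed moment of $\mu-\wt\mu$ is $o(1)$. Polynomial approximation on $[0,M]^4$ then gives positive numbers $\varepsilon_j\to0$ such that, for all Lipschitz $f$,
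\[
\Bigl|\int f\,d(\mu-\wt\mu)\Bigr|\le\varepsilon_j\bigl(\|f\|_\infty+\operatorname{Lip}f\bigr).
\]

Take $f=\dist(\cdot,\Gamma(\R))$. Then $\int f(\wt\Gamma(s))\wt w(s)\wt\rho(s)\,ds=o(1)$. The function $f\circ\wt\Gamma$ is non-negative and $M$-Lipschitz, and $\wt w\wt\rho$ is bounded below on bounded sets. So $f\circ\wt\Gamma=o(1)$ on bounded sets. Together with \textbf{C.2}, this gives the following form of \eqref{eq:transfer}, for bounded $s$ and $\tilde s$:
\[
\|\wt\bc_\ell(\tilde s)-\bc_\ell(s)\|=o(1)\quad\Longrightarrow\quad|\wt I(p+\tilde s)-I(p+s)|=o(1).
\]

To find a first pair, take $\ell=0$ and $f(y)=\bigl(1-\varepsilon_j^{-1/2}\dist((y_1,y_2,y_3),\bc_0([0,1]))\bigr)_+$. Then $\int f\,d\mu\ge c$ with $c=c(M,\kappa)>0$, so $\int f\,d\wt\mu\ge c/2$ for large $j$. By \textbf{C.1} we can choose $H_0$ so that $\wt\PP(|S|>H_0-2)<c/2$. Hence there are $|\tilde s|\le H_0-2$ and $s\in[0,1]$ with $\|\wt\bc_0(\tilde s)-\bc_0(s)\|=o(1)$. Set $\theta=\tilde s-s$. We now pass from station $0$ to station $2$, extend from the grid to $\cB$ by \textbf{C.1}, and move by unit time steps as before. The number of steps is bounded in terms of $H'$.
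\end{proof}

\subsection{Fine alignment}

We use the function
\begin{equation}\label{eq:k}
k(y)=\Bigl(\frac{\sin y}{y}\Bigr)^6+\Bigl(\frac{\sin(y-\pi/2)}{y-\pi/2}\Bigr)^6=\int_{-6}^6\widehat k(\xi)e^{i\xi y}\,d\xi .
\end{equation}
On the real line $k(y)\asymp(1+|y|)^{-6}$. The function $\widehat k$ is $C^4$ on $\R$ and supported in $[-6,6]$.

The aim is to build a statistic whose conditional mean behaves like $k(\Omega(S-s_0))$. Such a statistic selects, on average, the cells whose age is within $1/\Omega$ of $s_0$, although no single read need reveal its age that precisely.

\begin{prop}[Stability]\label{prop:stab}
Let $H\ge H_0$. There are $C_1$ and $\Omega_0$, depending only on $M,\kappa,H$, with the following property. For every $R\ge30$ and every integer $\bar\Omega\ge\Omega_0$, there is a finite family $\cF$ of real statistics with
\begin{equation}\label{eq:size}
\log\#\cF\le C_1(R+\bar\Omega)^2,\qquad\max_{F\in\cF}\|F\|_\infty\le\bar\Omega^{C_1}\exp\bigl(C_1\bar\Omega\log(1+\bar\Omega/R)\bigr),
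\end{equation}
such that, for all $\bP,\wt\bP\in\cC$,
\[
\max_{F\in\cF}|\E F-\wt\E F|\le\bar\Omega^{-2}\quad\Longrightarrow\quad d_H(I,\wt I)\le C_1/\bar\Omega .
\]
\end{prop}

\begin{proof}
Let $\kappa_1$ be the minimum of $\kappa$ on $[-3H-10,3H+10]$, and let $r_1=\kappa_1/4$. We choose, in this order, small constants $\gamma,r,c_0$, a large integer $B$, a large constant $A$, and a small constant $\varepsilon$. In Steps 1--5 the constants $c,C$ do not depend on $A$ or $\varepsilon$. The family $\cF$ contains $\mathcal M_j$, where $j$ is given by Lemma~\ref{lem:coarse} for $\varepsilon$ and $H'=2H+10$, and we take $\Omega_0^2\ge j$. Its other members are listed in Step 7. Let $\theta$ be the shift given by that lemma.

\medskip\noindent\emph{Step 1: the discrepancy at one age.} Fix $|s_0|\le2H+5$ and set
\[
\Delta=\inf_{s\in\R}\ \sup_{p\in\cB}|I(p+s_0)-\wt I(p+s)| .
\]
The choice $s=s_0+\theta$ shows that $\Delta\le\varepsilon$. By \textbf{C.2} for $\wt\bP$, every $s$ for which the supremum is at most $\varepsilon$ lies within $2\varepsilon/\kappa_1$ of $s_0+\theta$. So the infimum is attained at such a point $s_1$. We claim that
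\begin{equation}\label{eq:claim}
\Delta\le A/\bar\Omega .
\end{equation}
Suppose not. Set $\Omega=\lceil A/\Delta\rceil$ and $\beta=A/\Omega$. Then $A/\varepsilon\le\Omega\le\bar\Omega$ and $\beta\le\Delta\le2\beta$. By the choice of $\varepsilon$, we may assume that $\Omega$ is as large as we wish in terms of $A$ and $B$.

\medskip\noindent\emph{Step 2: teeth that agree on the age.} Let
\[
m=\max(K,2B\Omega),\qquad n=A_1\lceil m/K\rceil,
\]
where the integer $A_1\le CA$ is specified below. Use the stations $0,\dots,K-1$. At each of their points $(x,t)$, cover $[x-r,x+r]$ by $2n$ teeth of size $r/(2n)$. Split the teeth of each station into $n$ \emph{groups}, each with two teeth at each of the three points. We take $r\le r_1$ with $e^{-Mr^2}\ge\frac12$.

By \textbf{C.3}, each station has a point at which the monotonicity condition holds both for $I$ at age $s_0$ and for $\wt I$ at age $s_1$. Fix such a point and call it \emph{distinguished}. By \eqref{eq:u}, for a tooth at this point, $u_\triangle$ is monotone on $[s_0-2r_1,s_0+2r_1]$, with slope of modulus between $\kappa_1/2$ and $M$. Its direction is the same for all teeth at the point. The same statements hold for $\tilde u_\triangle$ around $s_1$.

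For every tooth, round $u_\triangle(s_0)$ down to $a_\triangle\in\Omega^{-1}\Z$ and put $Y_\triangle=X_\triangle-a_\triangle$. Then
\[
|u_\triangle(s_0)-a_\triangle|\le1/\Omega,\qquad|\tilde u_\triangle(s_1)-a_\triangle|\le\Delta+1/\Omega\le3\beta .
\]
For a group $g$, let $Y_i,Y_i'$ be its two variables at point $i$, numbered so that $i=1$ is distinguished. Define
\[
D_g=\pm Y_1,\qquad Q_g=Y_1Y_1'+\gamma\,(Y_2Y_2'+Y_3Y_3').
\]
The sign is chosen so that $\E[D_g\mid S=s]$ increases near $s_0$.

The function $\wt\E[D_g\mid S=s]$ is monotone near $s_1$ and has a zero within $6\beta/\kappa_1$ of $s_1$. Cut this range into intervals of length at most $1/\Omega$. Classify the groups by the interval containing the zero and by the direction of monotonicity. There are $A_1=2\lceil12A/\kappa_1\rceil$ classes and $nK\ge A_1m$ groups. We keep $m$ groups from one class, and let $s_2$ be a point of its interval.

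\medskip\noindent\emph{Step 3: conditional means.} Steps 3 and 4 apply to both programs. Put $s_*=s_0$ for $\bP$ and $s_*=s_2$ for $\wt\bP$, and omit tildes. Let $\delta=\min(|s-s_*|,1)$. Let $d_g$ and $q_g$ be the means of $D_g$ and $Q_g$ given $S=s$.

At $s=s_*$, each $Y_\triangle$ has conditional mean $O(\beta)$, and each retained $d_g$ is $O(1/\Omega)$. For $\delta\le r_1$, all the retained $d_g$ are monotone in the same direction. Set $\lambda=\Omega/m$. For any set $\cO$ of at least $c_0m$ retained groups, it follows that
\begin{equation}\label{eq:linear}
c\,\Omega\delta-C\le\Bigl|\lambda\sum_{g\in\cO}d_g\Bigr|\le C\Omega\delta+C\qquad\text{if }\delta\le r_1 .
\end{equation}
Moreover, for all $s$,
\begin{equation}\label{eq:quad}
d_g^2+|q_g|\le C(\delta^2+\beta^2),\qquad q_g\ge c\,\delta^2-C\beta^2 .
\end{equation}
The first bound holds because the functions $u_\triangle$ are bounded and Lipschitz, and distinct teeth are independent. For the second, suppose first that $\delta\le r_1$. By monotonicity, $Y_1Y_1'$ has conditional mean at least $\kappa_1^2\delta^2/8-C\beta^2$. The other two products contribute at least $-C\gamma(\delta^2+\beta^2)$, so a small $\gamma\le1$ suffices. Suppose next that $\delta>r_1$. A variable $Y_\triangle$ at a point $p$ has conditional mean $I(p+s)-I(p+s_*)+O(r+\beta)$. Then \textbf{C.2} gives $q_g\ge\gamma\kappa_1^2r_1^2-C(r+\beta)\ge c$, once $r$ and $\beta$ are small.

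\medskip\noindent\emph{Step 4: a statistic that selects one age.} Let $p\in\cB\cap\Omega^{-1}\Z^2$ have abscissa at least $10K+1$. It is separated from all the stations in use. Let $\cO$ be the random set of retained groups whose station is open. Set
\[
\mathcal E=\{U_p=1,\ \#\cO\ge c_0m\},\qquad\Lambda=B\Bigl(\frac{\Omega^2}{m}+\log\Omega\Bigr),\qquad\alpha=\frac\Lambda m .
\]
By Lemma~\ref{lem:teeth}(iii), we can fix $c_0$ so that $\E[U_p\,\#\cO/m\mid S=s]\ge2c_0$ for $|s|\le3H+10$. For these $s$ we get $\PP(\mathcal E\mid S=s)\ge c_0$. Define
\begin{equation}\label{eq:G}
G=\mathbf 1_{\mathcal E}\int_{-6}^6\widehat k(\xi)\prod_{g\in\cO}\bigl(1+i\xi\lambda D_g-\alpha Q_g\bigr)\,d\xi .
\end{equation}
Only teeth at open points appear, so $G$ is a statistic. It is real because $\widehat k(-\xi)=\overline{\widehat k(\xi)}$. By Lemma~\ref{lem:teeth}(ii), its mean given $S=s$ and the variables $U$ is $\mathbf 1_{\mathcal E}\,\overline G$, where
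\[
\overline G=\int_{-6}^6\widehat k(\xi)\,e^{i\xi y}e^{V(\xi)}\,d\xi,\qquad y=\lambda\sum_{\cO}d_g,\qquad V(\xi)=-\alpha\sum_{\cO}q_g+\sum_{\cO}\bigl(\log(1+\zeta_g)-\zeta_g\bigr),
\]
and $\zeta_g=i\xi\lambda d_g-\alpha q_g$.

For large $\Omega$ we have $\lambda\le1/(2B)$, $\alpha\le1/B$, $\lambda^2\le\alpha/B$ and $\Lambda\le\Omega$. For complex $|\xi|\le7$ and large $B$, this gives $|\zeta_g|\le\frac12$ and, by \eqref{eq:quad},
\[
|\log(1+\zeta_g)-\zeta_g|\le|\zeta_g|^2\le C(\lambda^2+\alpha^2)(\delta^2+\beta^2)\le\frac{C\alpha}B(\delta^2+\beta^2).
\]
Also $\Lambda\beta^2\le A^2/\Omega$ is as small as we wish. On $\mathcal E$, for large $B$, we conclude from \eqref{eq:quad} that
\begin{equation}\label{eq:V}
\operatorname{Re}V\le1-c\Lambda\delta^2,\qquad|V|\le C\Lambda(\delta^2+\beta^2)\qquad(|\xi|\le7),
\end{equation}
with $c$ independent of $B$. By Cauchy's estimates, $e^V$ and its first three derivatives are $O(e^{-c\Lambda\delta^2})$ on $[-6,6]$. Three integrations by parts give $|\overline G|\le Ce^{-c\Lambda\delta^2}(1+|y|)^{-3}$. For $\delta\le r_1$ we apply \eqref{eq:linear}. For $\delta>r_1$ we use $e^{-c\Lambda\delta^2}\le\Omega^{-cBr_1^2}\le\Omega^{-3}$, which is our last requirement on $B$. Thus
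\begin{equation}\label{eq:decay}
|\overline G|\le C(1+\Omega\delta)^{-3}\qquad\text{on }\mathcal E,\text{ for all }s .
\end{equation}

We also need a lower bound on $\E G$. Let $L\ge1$ be a constant. By \eqref{eq:decay} and $\rho\le M$, the ages with $\delta>L/\Omega$ contribute at most $C/(L^2\Omega)+C/\Omega^3$ in modulus. For $\delta\le L/\Omega$, \eqref{eq:V} gives $\overline G=k(y)+O((L^2+A^2)/\Omega)$. The term $k(y)$ is positive, and by \eqref{eq:linear} it is at least $c$ when $\delta\le1/\Omega$. At those ages $\rho\ge\kappa_1$, and $\mathcal E$ has conditional probability at least $c_0$. Taking first $L$ and then $\Omega$ large, we obtain
\begin{equation}\label{eq:mass}
\E G\ge c/\Omega .
\end{equation}

\medskip\noindent\emph{Step 5: the rate at the selected age.} Take the tooth of size $1/\Omega$ centered at $p$. Let $Y$ be its variable $X$ minus the value of $I(p+s_0)$ rounded down to $\Omega^{-1}\Z$. Then $GY$ is a statistic. Put $b=\wt I(p+s_2)-I(p+s_0)$. The mean of $Y$ given $S=s$ is $O(\delta+1/\Omega)$ under $\bP$ and $b+O(\delta+1/\Omega)$ under $\wt\bP$. Lemma~\ref{lem:teeth}(ii) and \eqref{eq:decay} give
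\[
\E[GY]=O(\Omega^{-2}),\qquad\wt\E[GY]=b\,\wt\E G+O(\Omega^{-2}).
\]
Both $G$ and $GY$ will belong to $\cF$, so their expectations under the two programs differ by at most $\Omega^{-2}$. With \eqref{eq:mass}, this yields $|b|\le C/\Omega$. By \textbf{C.1},
\[
|\wt I(p+s_2)-I(p+s_0)|\le C/\Omega\qquad\text{for all }p=(x,t)\in\cB\text{ with }x\ge10K+1 .
\]

Now repeat the construction with the stations $2K,\dots,3K-1$. We get the same bound for $x\le20K-3$, with some $s_3$ in place of $s_2$. Both regions contain station $K$, so \textbf{C.2} for $\wt\bP$ gives $|s_2-s_3|\le C/\Omega$. The bound with $s_2$ therefore holds on all of $\cB$. Hence $\Delta\le C/\Omega\le C\Delta/A$. For $A>C$ this is a contradiction, and \eqref{eq:claim} is proved. From now on constants may depend on $A$ and $\varepsilon$.

\medskip\noindent\emph{Step 6: one shift for all ages.} Apply \eqref{eq:claim} to each integer $s_0$ with $|s_0|\le2H+5$, and write $s_1(s_0)$ for the minimizer. The points $p_{0,i}$ and $p_{0,i}+1$ lie in $\cB$. So $\wt\bc_0(s_1(s_0)+1)$ and $\wt\bc_0(s_1(s_0+1))$ are both within $A/\bar\Omega$ of $\bc_0(s_0+1)$. By \textbf{C.2}, $s_1(s_0+1)=s_1(s_0)+1+O(1/\bar\Omega)$. Therefore $s_1(s_0)=s_0+s_1(0)+O(1/\bar\Omega)$, and $|s_1(0)|\le|\theta|+1\le H$. This proves that $d_H(I,\wt I)\le C/\bar\Omega$.

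\medskip\noindent\emph{Step 7: the family $\cF$.} Let $\cF$ consist of $\mathcal M_j$ and all statistics of the form $G$ or $GY$. We allow every integer $\Omega\in[A/\varepsilon,\bar\Omega]$, both sets of stations, and every choice of the $m$ groups, the distinguished points, the signs, the point $p$, and the $6m+1$ centering constants in $\Omega^{-1}\Z\cap[0,M]$. This family does not depend on the programs. Since $nK\le C(R+\Omega)$, it satisfies the first bound in \eqref{eq:size}.

For the second bound, note that $n\le C(1+\Omega/R)$, $|D_g|\le Cn^2$, $|Q_g|\le Cn^4$ and $|Y|\le C\Omega^2$. For real $|\xi|\le6$, each factor in \eqref{eq:G} has modulus at most
\[
1+\alpha|Q_g|+\tfrac12\xi^2\lambda^2D_g^2\le1+C\alpha n^4 .
\]
If $\Omega\le R$, then $n\le C$, and the product is at most $e^{C\Lambda}\le\Omega^Ce^{C\Omega^2/R}$. If $\Omega>R$, then $m=2B\Omega$, and the product is at most $(1+\Omega/R)^{C\Omega}$. Both bounds have the required form.
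\end{proof}

\subsection{Estimator}

Let $\bar\Omega=\lfloor c_1\Omega_{N,R}\rfloor$ for a small constant $c_1$, and let $\cF$ be given by Proposition~\ref{prop:stab}. Fix a sequence of programs in $\cC$ whose vectors $(\E F)_{F\in\cF}$ are dense among those of $\cC$. The estimator computes the empirical mean of each $F\in\cF$ over the $N$ reads. It returns the rate of the first program in the sequence whose expectations are all within $\bar\Omega^{-2}/2$ of these means, and it returns $0$ if there is none.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
As $N\to\infty$, $\bar\Omega\to\infty$ uniformly in $R$. By \eqref{eq:Omega} we have $\bar\Omega\log(1+\bar\Omega/R)\le c_1\log N$ and $\bar\Omega\le C(R+\log N)$. Choose $c_1$ and $a$ small. Then for large $N$, \eqref{eq:size} gives $\|F\|_\infty\le N^{1/8}$ and $\log\#\cF\le N^{1/4}$, and also $\bar\Omega^4\le N^{1/4}$. By Hoeffding's inequality, all empirical means are within $\bar\Omega^{-2}/4$ of their expectations, except with probability at most
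\[
2\exp\bigl(N^{1/4}-N^{1/2}/32\bigr)\le1/N .
\]
On this event the estimator selects a program, whose expectations are within $\bar\Omega^{-2}$ of the true ones. Proposition~\ref{prop:stab} completes the proof.
\end{proof}

\section{Optimality of the rate}\label{sec:lower}

\begin{theorem}[Resolution limit]\label{thm:lower}
There are absolute constants $M_0,\kappa_0,c,N_0>0$ with the following property. Let $M\ge M_0$, $\kappa(s)\le\kappa_0e^{-s^2}$, $H\ge1$, $N\ge N_0$ and $30\le R\le N$. Then $\cC(M,\kappa,R)$ contains two programs $\bP_+$ and $\bP_-$ such that every estimator based on $N$ exact profiles $\tau|_{[0,R]}$ satisfies
\[
\max_\pm\ \PP_\pm\bigl(d_H(\widehat I,I_\pm)\ge c/\Omega_{N,R}\bigr)\ge1/3 .
\]
In both programs, all speeds equal $1$, the age is standard Gaussian, and the rate does not depend on $x$.
\end{theorem}

Reads can be simulated from profiles, so this bound holds for every pulse shape and every noise level. As in lower bounds for deconvolution \cite{fan}, we hide a fast oscillation. Here the likelihood is nonlinear in the oscillation. We treat its phase as a separate variable and move only the slow variable into the complex plane.

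\begin{proof}
All constants are absolute. With $k$ as in \eqref{eq:k}, a small constant $b>0$ and a large frequency $\omega$, set
\[
I_0(t)=\int_{-\infty}^tk(u)\,du,\qquad I_\pm(x,t)=I_\pm(t)=I_0(t)\pm\frac b\omega\,k(t)\sin\omega t .
\]
The functions $k$ and $I_0$ extend to entire functions. For real $t$ and $y$,
\begin{equation}\label{eq:kbounds}
|k(t+iy)|+|k'(t+iy)|\le Ce^{6|y|}k(t),\qquad ck(t)\le I_0(t)\le C(1+t_-)^{-5}.
\end{equation}
For small $b$ we get $k/2\le I_\pm'\le2k$. So both programs belong to $\cC$, for suitable $M_0$ and $\kappa_0$.

\medskip\noindent\emph{Step 1: the rates are far apart.} Suppose that some $\widehat I$ satisfies $d_H(\widehat I,I_\pm)\le\varepsilon\le b/\omega$ for both signs. Then for some $\theta$,
\[
|I_+(t)-I_-(t+\theta)|\le2\varepsilon\qquad(|t|\le1).
\]
At $t=0$ this gives $|I_0(\theta)-I_0(0)|\le Cb/\omega$, hence $|\theta|\le Cb/\omega\le1/\omega$ for small $b$. Now evaluate $I_+(t)-I_-(t+\theta)$ at $t=\pi/(2\omega)$ and at $t=-\pi/(2\omega)$, and subtract. We obtain
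\[
4\varepsilon\ge\frac{2b}\omega\,k(0)(1+\cos\omega\theta)-\frac C{\omega^2}.
\]
Since $\cos\omega\theta>0$, no function is within $c/\omega$ of both rates.

\medskip\noindent\emph{Step 2: reduction to a finite Poisson process.} Let $L=C\sqrt{\log N}$ with $C$ large, and let $R'=R+L$. The function $T$ is $1$-Lipschitz, and a past cone with apex at time $L/2-1$ has mass at least $cL^2$. Under either program,
\[
\PP\Bigl(\max_{[0,R]}\tau>L\Bigr)\le\PP(S<-L/2)+(R+1)e^{-cL^2}\le N^{-2}.
\]
Count time from the pulse. Then $\min(\tau,L)$ on $[0,R]$ is a function of the potential initiations in
\[
\mathcal D=\{(x,t):t\le L-\dist(x,[0,R])\}.
\]
It suffices to compare the two laws of this point process.

\medskip\noindent\emph{Step 3: complex ages.} For $\zeta\in\mathbb C$ and $\phi\in\R$, let
\[
J_{\zeta,\phi}(x,t)=I_0(t+\zeta)+\frac b\omega\,k(t+\zeta)\sin(\omega t+\phi),\qquad f_{\zeta,\phi}(p_1,\dots,p_n)=e^{-\int_{\mathcal D}J_{\zeta,\phi}}\prod_{j=1}^nJ_{\zeta,\phi}(p_j).
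\]
On finite configurations in $\mathcal D$, use the reference measure $\sum_{n\ge0}dp_1\cdots dp_n/n!$. The two point processes have densities
\[
f_+=\int\rho(s)f_{s,\omega s}\,ds,\qquad f_-=\int\rho(s)f_{s,\omega s+\pi}\,ds .
\]
Summing over $n$ gives
\[
\|f_{\zeta,\phi}\|_1=\exp\int_{\mathcal D}\bigl(|J_{\zeta,\phi}|-\operatorname{Re}J_{\zeta,\phi}\bigr).
\]
Let $\zeta=s\pm iy$ with $y\ge0$. By \eqref{eq:kbounds}, $|J_{\zeta,\phi}-J_{s,\phi}|\le Cye^{6y}k(t+s)$ and $J_{s,\phi}\ge ck(t+s)$. For $w\in\mathbb C$ and $v>0$ we have $|w|-\operatorname{Re}w\le|w-v|^2/(2v)$. Finally, $\int_{\mathcal D}k(t+s)\,dx\,dt\le C(R'+|s|)$. Therefore
\begin{equation}\label{eq:L1}
\|f_{s\pm iy,\phi}\|_1\le e^{\beta(R'+|s|)},\qquad\beta=Cy^2e^{12y}.
\end{equation}

\medskip\noindent\emph{Step 4: the phase is almost invisible.} Expand $f_{\zeta,\phi}=\sum_{l\in\Z}f^{(l)}_\zeta e^{il\phi}$. Fix a configuration. Then $f_{\zeta,\phi}$ is entire in $\zeta$. On each horizontal strip, it and its first two derivatives in $\phi$ grow at most exponentially in $|\operatorname{Re}\zeta|$. As $\rho$ is Gaussian, we may integrate the series term by term and shift contours. We get
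\[
f_+-f_-=2\sum_{l\text{ odd}}\int\rho(s)f^{(l)}_se^{il\omega s}\,ds .
\]
Move the $l$-th integral to the line $\operatorname{Im}\zeta=y\operatorname{sign}l$. Since $|\rho(s\pm iy)|=e^{y^2/2}\rho(s)$, \eqref{eq:L1} yields
\[
\|f_+-f_-\|_1\le4\exp\bigl(y^2/2+\beta R'+\beta^2/2\bigr)\sum_{l\text{ odd}}e^{-|l|\omega y}.
\]
Put $\chi=\omega/R'$ and $y=\gamma\log(1+\chi)$, with $0<\gamma\le1/48$. Each of $y$, $ye^{12y}$ and $y^3e^{24y}$ is at most $C\gamma\chi$. Hence $y^2/2+\beta R'+\beta^2/2\le C\gamma\omega y\le\omega y/2$ for a small fixed $\gamma$. As long as $\omega y\ge1$,
\begin{equation}\label{eq:TV}
\|f_+-f_-\|_1\le C\exp\Bigl(-\frac\gamma2\,\omega\log(1+\omega/R')\Bigr).
\end{equation}

\medskip\noindent\emph{Step 5: choice of the frequency.} Write $\Omega=\Omega_{N,R}$. We have $\Omega\log(1+\Omega/R')\ge c\log N$. If $R\ge L$, this follows from $R'\le2R$. If $R<L$, it follows from $\Omega\asymp\log N/\log\log N$ and $R'\le C\sqrt{\log N}$.

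Take $\omega=C\Omega$ with $C$ large, so that \eqref{eq:TV} is at most $N^{-2}$. By Step 2, the laws of $N$ independent profiles are at total variation distance $O(1/N)$. By Step 1, an estimator with error below $c/\omega$ tells which program generated them. Its two probabilities of failure thus add up to at least $1-O(1/N)\ge2/3$.
\end{proof}

\paragraph{Comparison with known ages:} Suppose that $S$ were recorded with each read. To estimate $I(x,t)$, average $X_\triangle$ for the tooth of size $\eta$ centered at $(x,t-S)$, over the reads in which this point is in $\cB$ and open. These make up a positive fraction of the reads. By \eqref{eq:u} and Lemma~\ref{lem:teeth}, the bias is $O(\eta)$ and the variance is $O(1/(N\eta^2))$. The error at a point is thus $O(N^{-1/4})$ in probability. The logarithmic dependence on $N$ in \eqref{eq:Omega} is therefore due to the missing ages.

\section{Conclusion}

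In the model of independent initiations, unsynchronized pulse-chase reads determine where and when origins fire, and how fast the forks they emit move, over any period of recognizable ages. On the sufficiently large classes $\cC(M,\kappa,R)$, and for $R\le N^a$, the minimax error from noiseless reads is of order $1/\Omega_{N,R}$. For $R\ge\log N$ this depends only on the product $R\log N$. Multiplying the read length by a large factor thus gains as much as raising the number of reads to that power. No choice of pulse and no method for inverting single reads can improve this order.

The results have some limits. Identifiability and the lower bound allow noise, but the upper bound is proved for noiseless reads only, and its estimator is not designed to be fast. Positions are continuous and so is the rate, which excludes origins located at exact points. We have not determined whether recognizability can be dropped.

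\begin{thebibliography}{99}\small
\bibitem{forkseq} M. Hennion et al. FORK-seq: replication landscape of the \emph{Saccharomyces cerevisiae} genome by nanopore sequencing. \emph{Genome Biology} 21 (2020).
\bibitem{theulot} B. Theulot et al. Genome-wide mapping of individual replication fork velocities using nanopore sequencing. \emph{Nature Communications} 13 (2022).
\bibitem{lage} C. Lage, N. Pustelnik, J.-M. Arbona, B. Audit, R. Gribonval. Identifying a piecewise affine signal from its nonlinear observation -- application to DNA replication analysis. arXiv:2404.00824 (2024).
\bibitem{baker1} A. Baker, B. Audit, S. C.-H. Yang, J. Bechhoefer, A. Arneodo. Inferring where and when replication initiates from genome-wide replication timing data. \emph{Physical Review Letters} 108 (2012).
\bibitem{baker2} A. Baker, J. Bechhoefer. Inferring the spatiotemporal DNA replication program from noisy data. \emph{Physical Review E} 89 (2014). arXiv:1312.4590.
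\bibitem{herrick} J. Herrick, S. Jun, J. Bechhoefer, A. Bensimon. Kinetic model of DNA replication in eukaryotic organisms. \emph{Journal of Molecular Biology} 320 (2002).
\bibitem{jun} S. Jun, J. Bechhoefer. Nucleation and growth in one dimension. II. Application to DNA replication kinetics. \emph{Physical Review E} 71 (2005). arXiv:cond-mat/0408297.
\bibitem{zhang} H. Zhang, J. Bechhoefer. Reconstructing DNA replication kinetics from small DNA fragments. \emph{Physical Review E} 73, 051903 (2006).
\bibitem{gauthier} M. G. Gauthier, P. Norio, J. Bechhoefer. Modeling inhomogeneous DNA replication kinetics. \emph{PLoS ONE} 7 (2012).
\bibitem{pflug} F. G. Pflug, D. Bhat, S. Pigolotti. Genome replication in asynchronously growing microbial populations. arXiv:2308.12664 (2023).
\bibitem{bigot} J. Bigot, S. Gadat, T. Klein, C. Marteau. Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. \emph{Electronic Journal of Statistics} 7 (2013). arXiv:1105.3625.
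\bibitem{hengartner} N. W. Hengartner. Adaptive demixing in Poisson mixture models. \emph{Annals of Statistics} 25 (1997).
\bibitem{tian} K. Tian, W. Kong, G. Valiant. Learning populations of parameters. \emph{NeurIPS} (2017).
\bibitem{vinayak} R. K. Vinayak, W. Kong, G. Valiant, S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{ICML} (2019). arXiv:1902.04553.
\bibitem{arbona} J.-M. Arbona, A. Goldar, O. Hyrien, A. Arneodo, B. Audit. The eukaryotic bell-shaped temporal rate of DNA replication origin firing emanates from a balance between origin activation and passivation. \emph{eLife} 7 (2018).
\bibitem{sauer} T. Sauer, J. A. Yorke, M. Casdagli. Embedology. \emph{Journal of Statistical Physics} 65 (1991).
\bibitem{fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics} 19 (1991).
\end{thebibliography}

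\end{document}
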